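\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Concentration at all temperatures]{Concentration of measure for the Ising model on every graph at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that all Lipschitz functions of the bond variables of a ferromagnetic Ising model are exponentially concentrated, on every finite graph and at every temperature, with constants that do not depend on the graph. The same holds for the FK-Ising random-cluster model, with absolute constants. No mixing condition is assumed. The main tools are positive association and the Lee--Yang theorem.
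\end{abstract}
\maketitle

\section{Introduction and results}\label{intro}
A Lipschitz function of $m$ independent bits is exponentially unlikely to deviate from its mean by $\ve m$. For Gibbs measures, such statements are usually derived from a mixing condition, which confines them to high temperatures or to special graphs. Chatterjee \cite{ch07} used exchangeable pairs to obtain concentration inequalities for the Ising model that hold on any graph of bounded degree and at any temperature. These concern particular functions, namely sums of terms that have mean zero given the neighboring spins. In this paper we show that, for ferromagnets, the full concentration of measure phenomenon holds in the same generality, and even without a bound on the degrees. One only has to measure the distance between configurations by their bonds.

We first state the results for the Ising model, for expanders, and for the random-cluster model. Then we give the abstract theorem behind them, a quick illustration, and a short account of earlier work. Section \ref{proofs} contains the proofs.

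\subsection{The Ising model on an arbitrary graph}
Let $G=(V,E)$ be a finite graph with $n$ vertices and $m\ge1$ edges. For $\sigma\in\{-1,1\}^V$ and $e=\{u,v\}\in E$, the \emph{bond variable} is $\sigma_e:=\sigma_u\sigma_v$. The Ising model with couplings $J_e\ge0$ is the probability measure
\begin{equation}\label{ising}
\pp(\{\sigma\})=Z^{-1}\exp\biggl(\sum_{e\in E}J_e\sigma_e\biggr).
\end{equation}
The model at inverse temperature $\beta$ is the case $J_e\equiv\beta$.

Concentration in the Hamming distance fails at low temperatures, because the spins in a large region can be reversed together. We therefore use the \emph{cut distance}
\[
d(\sigma,\sigma'):=\#\{e\in E:\sigma_e\ne\sigma'_e\},
\]
which is the size of the edge boundary of the set where $\sigma$ and $\sigma'$ differ. Call $F$ \emph{cut-Lipschitz} if $|F(\sigma)-F(\sigma')|\le d(\sigma,\sigma')$ for all $\sigma,\sigma'$. Examples are the number of unsatisfied bonds, the number of connected domains of equal spins, and the cut distance from $\sigma$ to any given set of configurations. A constant multiple of the sum of squares $\sum_v(1-\tanh(x\sum_{e\ni v}\sigma_e))^2$, which is minimized over $x$ in \cite{ch07} to estimate $\beta$, is another. The following is our main result.

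\begin{thm}\label{main}
For every $b>0$ and $\ve>0$ there is a constant $c=c(b,\ve)>0$ with the following property. For every graph with $m$ edges, all couplings $J_e\ge b$, and every cut-Lipschitz function $F$,
\begin{equation}\label{mainineq}
\pp\{|F(\sigma)-\ee F(\sigma)|\ge\ve m\}\le 2e^{-cm}.
\end{equation}
If $J_e\equiv\beta$ and the maximum degree is at most $r$, then \eqref{mainineq} holds for all $\beta\ge0$ with a constant $c>0$ depending only on $r$ and $\ve$.
\end{thm}

\noindent Critical temperatures are included, and the graph need not be amenable, homogeneous or locally tree-like. Some restriction on the couplings or the degrees is needed. On the complete bipartite graph $K_{2,N}$ with hubs $u,v$, the function $\frac12N\sigma_u\sigma_v$ is cut-Lipschitz, and it is not concentrated at $\beta=0$.

The bound is on the large deviation scale. The next result shows that it cannot be improved to a gaussian bound, or to any bound in which $c$ is a power of $\ve$.

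\begin{prop}\label{lower}
There are constants $\beta,c_1>0$, arbitrarily large graphs of maximum degree $5$, and cut-Lipschitz functions $F$ on them, such that $\var(F)\ge c_1m^2/(\log m)^2$ at inverse temperature $\beta$.
\end{prop}

\noindent We have not determined the best dependence of $c$ on $\ve$. Our proof is effective, but it gives a bound of tower type.

\subsection{Magnetization on expanders}
Call $G$ an \emph{$\alpha$-expander} if every set $A$ of at most $n/2$ vertices has at least $\alpha|A|$ boundary edges. On such graphs the global spin flip is the only obstruction to concentration in the Hamming distance.

\begin{cor}\label{expander}
Let $\alpha>0$, and let $G$ be an $\alpha$-expander of maximum degree at most $r$. Suppose that $F(-\sigma)=F(\sigma)$, and that $F$ changes by at most $1$ when one spin is flipped. Then at every inverse temperature $\beta\ge0$,
\[
\pp\{|F(\sigma)-\ee F(\sigma)|\ge\ve n\}\le2e^{-cn},
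\]
where $c>0$ depends only on $r$, $\alpha$ and $\ve$.
\end{cor}

\noindent In particular, the magnetization $\frac1n\sum_v\sigma_v$ is exponentially concentrated around a set of the form $\{-x,x\}$. For the Curie--Weiss model, a conclusion of this kind is obtained in \cite{ch07} from the mean-field equation. Here no such equation is available.

\subsection{The random-cluster model}
For $\omega\in\{0,1\}^E$, call an edge $e$ open if $\omega_e=1$, and let $\kappa(\omega)$ be the number of \emph{clusters}, that is, connected components of the open subgraph. Given $q\ge1$ and $p_e\in[0,1)$, the random-cluster measure gives $\omega$ a probability proportional to
\[
q^{\kappa(\omega)}\prod_{e\in E}p_e^{\omega_e}(1-p_e)^{1-\omega_e}.
\]
The case $q=2$, $p_e=1-e^{-2J_e}$, is the graphical representation of \eqref{ising}. It satisfies a bounded differences inequality that involves neither the graph nor the temperature.

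\begin{thm}\label{fk}
Let $q=2$, and let the graph and the $p_e$ be arbitrary. Suppose that $F(\omega)$ changes by at most $a_e\in[0,1]$ when $\omega_e$ is changed, and let $W\ge\sum_ea_e$. Then for $0<\ve\le1$,
\[
\pp\{|F(\omega)-\ee F(\omega)|\ge\ve W\}\le2e^{-\gamma(\ve)W},
\]
where $\gamma(\ve)=\exp(-\exp(C/\ve^2))$ and $C$ is a numerical constant.
\end{thm}

\noindent This cannot hold for integers $q\ge3$, because the Potts model on random regular graphs has a first order transition \cite{gsvy}. For general $q$, however, there is a gaussian bound at most temperatures.

\begin{prop}\label{most}
Fix a graph with $m$ edges, $q\ge1$ and $K>0$, and let $p_e\equiv e^x/(1+e^x)$. For all $x\in\rr$ outside a set of Lebesgue measure at most $2/K$, every $F$ that changes by at most $1$ when one edge is changed satisfies
\[
\pp\{|F(\omega)-\ee F(\omega)|\ge t\}\le2\exp\biggl(-\frac{t^2}{4Km}\biggr)\quad\text{for all }t\ge0.
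\]
\end{prop}

\subsection{The abstract result}
A random vector $X$ is \emph{associated} if $\cov(f(X),g(X))\ge0$ for all bounded coordinatewise nondecreasing $f$ and $g$. For a bounded random variable $Y$, let
\[
L_Y(\lambda):=\log\ee(e^{\lambda Y})+\log\ee(e^{-\lambda Y}).
\]
This function is even and convex, and it vanishes at $0$.

\begin{thm}\label{abstract}
$(i)$ Let $X=(X_1,\ldots,X_n)$ be bounded and associated. Suppose that $|f(x)-f(y)|\le\sum_ia_i|x_i-y_i|$ for all $x,y$, where $a_i\ge0$. Put $F=f(X)$ and $N=\sum_ia_iX_i$. Then $\var(F)\le\var(N)$ and $L_F\le L_N$. Consequently, for all $\lambda,t\ge0$,
\begin{equation}\label{tail}
\pp\{|F-\ee F|\ge t\}\le2\exp(-\lambda t+L_N(\lambda)).
\end{equation}

$(ii)$ Let $H$ and $M$ be bounded random variables with $|M|\le W$. Let $Z(s,h)=\ee(e^{sH+hM})$, and let $\var_{s,h}$ denote variance under the measure with density $e^{sH+hM}/Z(s,h)$. Suppose that for every $s\in[-1,1]$,
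\begin{enumerate}
\item[(a)] the entire function $h\mapsto Z(s,h)$ is even and has only purely imaginary zeros, and
\item[(b)] $\var_{s,h}(H)\le\var_{s,h}(M)$ for all $h\ge0$.
\end{enumerate}
Then, with a numerical constant $C$,
\[
L_H(\lambda)\le\frac{C\lambda W}{\sqrt{\log\log(1/\lambda)}}\quad\text{for }0<\lambda\le\frac1{16}.
\]
\end{thm}

\noindent Part $(i)$ reduces Lipschitz functions to linear ones. Part $(ii)$ says that $H$ is concentrated at scale $o(W)$, although the variable $M$ that dominates it need not be. In our application $H$ is the energy and $M$ is the magnetization. Together the two parts give Theorem \ref{fk}.

Theorem \ref{main} needs a further idea. The bond variables are not associated in general. Nor does the usual coloring of the clusters make them Lipschitz functions of $\omega$, since closing one edge can reverse a macroscopic set of spins. We will show that the large clusters can be separated from one another by a cut with few edges, so that their signs hardly matter in the cut distance.

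\subsection{Simplest example}\label{simple}
Let us apply part $(i)$ to the spins in \eqref{ising}, which are associated. Let $N=\sum_va_v\sigma_v$ with $a_v\ge0$. By the Lee--Yang theorem,
\[
\ee(e^{\lambda N})=\prod_j(1+\lambda^2/t_j^2)
\]
for some real numbers $t_j$, and $\var(N)=2\sum_jt_j^{-2}$. Hence $L_N(\lambda)\le\lambda^2\var(N)$, as observed by Newman \cite{n75}. So if $|F(\sigma)-F(\sigma')|\le\sum_va_v|\sigma_v-\sigma'_v|$, then \eqref{tail} gives
\begin{equation}\label{gauss}
\pp\{|F-\ee F|\ge t\}\le2\exp\biggl(-\frac{t^2}{4\sum_{u,v}a_ua_v\ee(\sigma_u\sigma_v)}\biggr).
\end{equation}
This is a gaussian concentration inequality whenever the susceptibility is bounded. At low temperatures the denominator can be of order $n^2$, and then \eqref{gauss} gives no concentration.

\subsection{Earlier work}
Gaussian concentration for Gibbs measures is known under Dobrushin's condition \cite{kulske}, and for ferromagnets throughout the high temperature phase through the log-Sobolev inequality \cite{bd24}. Chazottes, Collet, K\"ulske and Redig \cite{cckr} obtained stretched exponential bounds for the plus phase on $\mathbb{Z}^d$ at very low temperatures. Further applications of exchangeable pairs are in \cite{cd10}.

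The closest predecessor of Theorem \ref{main} that we know is due to Ray and Spinka \cite{rs22}. They proved that the bond variables of the Ising model on $\mathbb{Z}^d$ form a finitary factor of an i.i.d.\ process at every temperature; for the random-cluster model see Harel and Spinka \cite{hs22}. Such codings imply the blowing-up property \cite{ms94}, which is a bound like \eqref{mainineq} with a constant depending on the process. The idea that bond variables remove the obstruction at low temperatures is taken from \cite{rs22}. For locally tree-like graphs, local limits and averages of local functions were studied in \cite{mms12, bd17}. These arguments use the geometry of the graph. We are not aware of an earlier concentration theorem for general Lipschitz functions that is uniform over graphs and temperatures.

One of our steps, Lemma \ref{energy}, is a uniform modulus of continuity for the mean energy. Continuity of the energy was proved on $\mathbb{Z}^d$ in \cite{bod06, ads15}, on amenable transitive graphs by Raoufi \cite{raoufi}, and for the plus state on nonamenable unimodular transitive graphs, with a H\"older bound, by Hutchcroft \cite{hutch}. Their proofs use percolation representations.

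Several of our tools have classical sources. The decomposition used in part $(i)$ of Theorem \ref{abstract}, and the variance inequality there, go back to Newman \cite{n80, n83}. Comparing derivatives in the temperature and in the field is familiar from \cite{abf87}, and analytic continuation in the field from \cite{lp68}. Lemma \ref{apart} is a relative of the theorem of Aizenman, Kesten and Newman \cite{akn87} that distinct large percolation clusters rarely touch.

\section{Proofs}\label{proofs}
We first deduce the results on ferromagnets from Theorem \ref{abstract}, which is proved at the end. Write $\av{\cdot}_J$ for expectation under \eqref{ising}, and $\sigma_A=\prod_{v\in A}\sigma_v$. An external field adds $\sum_vh_v\sigma_v$ to the exponent in \eqref{ising}. We use the following standard facts; see \cite{fv, grimmett}, and \cite{ly52, n74} for the third.

\begin{itemize}
\item \emph{FKG.} The Ising spins with nonnegative couplings and any field are associated. The random-cluster measure with $q\ge1$ is associated, and is dominated by independent percolation with parameters $p_e$.
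\item \emph{Griffiths.} With nonnegative couplings and fields, $\av{\sigma_A}\ge0$ and $\av{\sigma_A\sigma_B}\ge\av{\sigma_A}\av{\sigma_B}$. Hence $\av{\sigma_A}$ is nondecreasing in the couplings and the fields.
\item \emph{Lee--Yang.} If $J_e\ge0$ and $a_v\ge0$, then all zeros of the function $h\mapsto\av{\exp(h\sum_va_v\sigma_v)}_J$ are purely imaginary.
\item \emph{Edwards--Sokal.} Draw $\omega$ with $q=2$ and $p_e=1-e^{-2J_e}$, and give each cluster an independent uniform sign. The result has the law \eqref{ising}. Moreover, $\ee(\omega_e)=\frac12p_e(1+\av{\sigma_e}_J)$.
\end{itemize}

\begin{lmm}\label{energy}
Let $0\le w_e\le J_e$ and $0<\delta\le1/32$. Then
\[
\sum_ew_e\bigl(\av{\sigma_e}_{J+\delta w}-\av{\sigma_e}_{J-\delta w}\bigr)\le\Omega(\delta)\sum_ew_e,
\]
where $\Omega(\delta):=C_0/\sqrt{\log\log(1/\delta)}$ and $C_0$ is a numerical constant.
\end{lmm}

\noindent{\bf Proof.} Under \eqref{ising}, let
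\[
H=\sum_ew_e\sigma_e,\qquad M=\sum_va_v\sigma_v,\qquad a_v=\sum_{e\ni v}w_e.
\]
Then $|M|\le2\sum_ew_e$. For $|s|\le1$, tilting by $e^{sH+hM}$ gives an Ising model with nonnegative couplings $J+sw$. So condition (a) of Theorem \ref{abstract} holds by spin flip symmetry and the Lee--Yang theorem. Since $|H(\sigma)-H(\sigma')|\le\sum_va_v|\sigma_v-\sigma_v'|$, condition (b) follows from FKG and part $(i)$. The left side in the lemma equals $L_H'(\delta)$, which is at most $L_H(2\delta)/\delta$ by convexity. Now apply part $(ii)$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Theorem \ref{fk}.} Let $N=\sum_ea_e\omega_e$, and let $\ee_t$ denote expectation under the measure tilted by $e^{tN}$, so that
\begin{equation}\label{LN}
L_N(\lambda)=\int_0^\lambda(\ee_tN-\ee_{-t}N)\,dt.
\end{equation}
The tilted measure is a random-cluster measure with $q=2$, whose parameters $p_e(t)$ are obtained by multiplying the odds $p_e/(1-p_e)$ by $e^{ta_e}$. Write $p_e(t)=1-e^{-2J_e(t)}$ and $J_e=J_e(0)$. Then
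\[
0\le p_e'(t)\le\tfrac14,\qquad J_e'(t)=\tfrac12a_ep_e(t),\qquad p_e(t)\le e^{|t|}p_e.
\]
Put $w_e=\frac12a_ep_e$. Then $w_e\le J_e$, and $|J_e(t)-J_e|\le2|t|w_e$ for $|t|\le1/64$. For $0<t\le1/64$, the formula for $\ee(\omega_e)$, Griffiths' inequalities and Lemma~\ref{energy} give
\begin{align*}
\ee_tN-\ee_{-t}N&\le\sum_ew_e\bigl(\av{\sigma_e}_{J+2tw}-\av{\sigma_e}_{J-2tw}\bigr)+\sum_ea_e(p_e(t)-p_e(-t))\\
&\le\tfrac12W(\Omega(2t)+t).
\end{align*}
Take $\lambda=\exp(-\exp(C_1/\ve^2))$, with a numerical constant $C_1$ so large that $\lambda\le1/64$ and $\Omega(2\lambda)+\lambda\le\ve$. Then $L_N(\lambda)\le\lambda\ve W/2$. By \eqref{tail}, the probability in the theorem is at most $2e^{-\lambda\ve W/2}$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Proposition \ref{most}.} Let $N=\sum_e\omega_e$, and let $\rho(x)$ be the mean of $N/m$ at parameter $x$. Then $\rho'\ge0$ and $\int_\rr\rho'\le1$. By the Hardy--Littlewood maximal inequality, all $x$ outside a set of measure at most $2/K$ satisfy $\rho(x+t)-\rho(x-t)\le2Kt$ for every $t>0$. Tilting by $e^{tN}$ replaces $x$ by $x+t$. So for such $x$, formula \eqref{LN} gives $L_N(\lambda)\le Km\lambda^2$. It remains to optimize over $\lambda$ in \eqref{tail}. \hfill$\Box$

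\vskip.2in
We now prepare for Theorem \ref{main}. Assume that $J_e\ge b$ for all $e$, and let $\omega$ be the corresponding random-cluster configuration. Isolated vertices play no role, so we assume that there are none. The \emph{volume} of a set $A$ of vertices is $\vol(A):=\sum_{v\in A}\deg(v)$.

Call an event \emph{negligible} if its probability is at most $Ce^{-cm}$, where $C,c>0$ may depend on $b$ and on other fixed parameters, but not on the graph or the couplings. Theorem \ref{fk} has the following consequence.
\begin{equation}\label{fact}
\parbox{0.85\textwidth}{If $U(\omega)$ changes by at most a fixed constant when one edge is changed, then $\{|U-\ee U|\ge\theta m\}$ is negligible for each fixed $\theta>0$.}
\end{equation}

\begin{lmm}\label{apart}
Given positive integers $R,K$ and $\theta>0$, there is an integer $k=k(b,R,K,\theta)$ with the following property. Let $\cp$ be any family of self-avoiding paths in $G$, of lengths between $1$ and $R$, such that each edge belongs to at most $K$ of them. Let $Y$ be the number of paths in $\cp$ whose endpoints lie in two distinct clusters, both of volume greater than $k$. Then $\{Y>5\theta m\}$ is negligible, with constants depending only on $b,R,K,\theta$.
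\end{lmm}

\noindent The same then holds for every larger $k$. Note that \eqref{fact} does not apply to $Y$, since opening one edge can reduce $Y$ from order $m$ to zero.

\vskip.1in
\noindent{\bf Proof.} Write $\av{\cdot}_{s,h}$ and $Z_{s,h}$ for the expectation and the normalizing constant of the Ising model with couplings $J_e+s$ and fields $h\deg(v)$. Let
\[
H=\sum_e\sigma_e,\qquad S=\sum_{\pi\in\cp}\sigma_\pi,
\]
where $\sigma_\pi=\prod_{e\in\pi}\sigma_e$ is the product of the spins at the two ends of $\pi$.

\emph{Step 1: stability of the mean of $S$.} Let $0<\delta\le b/32$ and $h=\delta^2$. The function $\log Z_{s,h}$ is convex in $s$, and $0\le\log Z_{s,h}-\log Z_{s,0}\le2hm$. Therefore
\[
\delta\av{H}_{0,h}\le\log\frac{Z_{\delta,h}}{Z_{0,h}}\le\log\frac{Z_{\delta,0}}{Z_{0,0}}+2hm\le\delta\av{H}_{\delta,0}+2hm.
\]
Abbreviate $\av{\cdot}=\av{\cdot}_{0,h}$ and $\av{\cdot}'=\av{\cdot}_{-\delta,0}$, and let $\Delta_e=\av{\sigma_e}-\av{\sigma_e}'\ge0$. Lemma~\ref{energy} with $w_e\equiv b$ now gives
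\begin{equation}\label{sumdelta}
\sum_e\Delta_e\le(\Omega(\delta/b)+2\delta)m.
\end{equation}
To pass from edges to paths we use Lebowitz's inequality \cite{leb77}:
\begin{equation}\label{leb}
\av{\sigma_A}-\av{\sigma_A}'\ge\bigl|\av{\sigma_B}\av{\sigma_A\sigma_B}'-\av{\sigma_B}'\av{\sigma_A\sigma_B}\bigr|.
\end{equation}
(To verify it, take independent samples $\sigma,\sigma'$ from the two measures and put $\zeta_v=\sigma_v\sigma_v'$. Given $\zeta$, the law of $\sigma$ has nonnegative couplings and fields. Hence $(1\pm\zeta_B)(1-\zeta_A)\sigma_A$ has nonnegative mean, which is \eqref{leb}.)

Let $\pi\in\cp$ have vertices $u_0,\ldots,u_\ell$ and edges $e_1,\ldots,e_\ell$. Put $\tau=\tanh b$. By Griffiths' inequalities, $\av{\sigma_{u_0}\sigma_{u_i}}\ge\tau^R$. Let $\rho_i=\av{\sigma_{u_0}\sigma_{u_i}}'/\av{\sigma_{u_0}\sigma_{u_i}}$. Taking $\sigma_A=\sigma_{e_i}$ and $\sigma_B=\sigma_{u_0}\sigma_{u_{i-1}}$ in \eqref{leb}, we get $|\rho_i-\rho_{i-1}|\le\tau^{-2R}\Delta_{e_i}$. Since $\rho_0=1$,
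\[
\av{\sigma_\pi}-\av{\sigma_\pi}'\le|1-\rho_\ell|\le\tau^{-2R}\sum_{e\in\pi}\Delta_e.
\]
Sum over $\pi$ and use \eqref{sumdelta}. It follows that we can fix $\delta$, depending only on $b,R,K,\theta$, so that
\begin{equation}\label{stable}
\av{S}_{-\delta,0}\le\av{S}_{0,0}\le\av{S}_{0,h}\le\av{S}_{-\delta,0}+\theta m.
\end{equation}

\emph{Step 2: the mean of $Y$.} Tilt the Edwards--Sokal coupling by the field. The law of $\omega$ acquires a density proportional to $\prod_C\cosh(h\vol(C))$, where the product is over clusters. This is an increasing function of $\omega$. Given $\omega$, the signs of the clusters are independent with means $\tanh(h\vol(C))$. Thus the conditional mean of $\sigma_u\sigma_v$ is $1$ if the clusters $C_u,C_v$ of $u,v$ coincide, and is
\[
\tanh(h\vol(C_u))\tanh(h\vol(C_v))
\]
otherwise. This is also an increasing function of $\omega$, so by FKG its expectation can only decrease when the density is removed. Summing over the paths in $\cp$, we get
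\[
\av{S}_{0,h}\ge\av{S}_{0,0}+\tanh^2(hk)\,\ee(Y).
\]
Take $k=\lceil1/h\rceil$. Since $\tanh^2(1)>1/2$, \eqref{stable} gives $\ee(Y)\le2\theta m$.

\emph{Step 3: the upper tail of the number of disconnected paths.} Let $X$ be the number of paths in $\cp$ whose endpoints lie in distinct clusters. Put $z=\tanh(\delta/K)$, and define $\lambda>0$ by $\tanh\lambda=z^R$. For $0\le t\le\lambda$ and a path $\pi$ of length $\ell\le R$, the function $\exp(-t\sigma_\pi+\frac\delta K\sum_{e\in\pi}\sigma_e)$ is a positive multiple of
\[
(1-\sigma_\pi\tanh t)\prod_{e\in\pi}(1+z\sigma_e)=\sum_{A\subseteq\pi}\bigl(z^{|A|}-z^{\ell-|A|}\tanh t\bigr)\prod_{e\in A}\sigma_e,
\]
where $A$ runs over sets of edges of $\pi$. All coefficients on the right are nonnegative. Since each edge lies in at most $K$ paths, it follows that $g=e^{\delta H-tS}$ is a polynomial in the spins with nonnegative coefficients. By Griffiths' second inequality and \eqref{stable},
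\[
\frac{\av{Se^{-tS}}_{0,0}}{\av{e^{-tS}}_{0,0}}=\frac{\av{Sg}_{-\delta,0}}{\av{g}_{-\delta,0}}\ge\av{S}_{-\delta,0}\ge\ee(S)-\theta m.
\]
Integrating over $t\in[0,\lambda]$ gives $\ee(e^{-\lambda(S-\ee S)})\le e^{\lambda\theta m}$. In the Edwards--Sokal coupling, $\ee(S\mid\omega)=|\cp|-X$. So Jensen's inequality gives $\ee(e^{\lambda(X-\ee X)})\le e^{\lambda\theta m}$, and hence
\begin{equation}\label{Xtail}
\pp\{X\ge\ee(X)+2\theta m\}\le e^{-\lambda\theta m}.
\end{equation}

\emph{Step 4: conclusion.} The difference $U=X-Y$ counts the paths whose endpoints lie in distinct clusters, at least one of which has volume at most $k$. Suppose that opening an edge merges two clusters. The contribution of a path to $U$ can change only if it has an endpoint in one of these two clusters, and that cluster has volume at most $k$. So $U$ changes by at most $2kK$. By \eqref{fact} and \eqref{Xtail}, outside a negligible event,
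\[
Y=X-U\le\ee(X)-\ee(U)+3\theta m\le5\theta m.
\]
This proves the lemma. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Theorem \ref{main}.} Let $J_e\ge b$ and $0<\ve<1$.

\emph{Step 1: choice of scales.} Define integers $1=k_0<k_1<\cdots$, depending only on $b$ and $\ve$, as follows. Given $k_i$, let $\ell_i=\lceil k_i/\ve\rceil$. Let $\cp_i$ be the family of all self-avoiding paths of lengths between $1$ and $2\ell_i$ whose interior vertices have degree at most $k_i$. The number of such paths through an edge is bounded in terms of $k_i$ and $\ell_i$. Let $k_{i+1}>k_i$ be an integer given by Lemma \ref{apart} for this family, with $5\theta=\ve/k_i$, and let $Y_i$ be the corresponding count.

Let $T_i$ be the total volume of the clusters whose volumes lie in $(k_i,k_{i+1}]$. Since $\sum_iT_i\le2m$, there is an $i<\lceil2/\ve\rceil$ with $\ee(T_i)\le\ve m$. Fix such an $i$. Call a cluster \emph{small} if its volume is at most $k_i$, \emph{large} if its volume exceeds $k_{i+1}$, and \emph{medium} otherwise. Call $\omega$ \emph{good} if
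\[
T_i\le2\ve m\quad\text{and}\quad Y_i\le\ve m/k_i.
\]
Changing one edge changes $T_i$ by at most $2k_{i+1}$. So by \eqref{fact} and Lemma \ref{apart}, the event that $\omega$ is not good is negligible. The constants depend only on $b$ and $\ve$, because $i$ is bounded in terms of $\ve$.

\emph{Step 2: separating the large clusters.} We claim that for good $\omega$ there is a partition of $V$ into cells such that
\begin{itemize}
\item each cell is a union of clusters, at most one of which is large, and
\item at most $6\ve m$ edges of $G$ join different cells.
\end{itemize}
Let $G'$ be the subgraph of $G$ induced by the vertices of the small and large clusters. The \emph{level} of a vertex of $G'$ is its distance in $G'$ from the union of the large clusters, possibly infinite. Choose $j\in\{0,\ldots,\ell_i-1\}$ such that at most $m/\ell_i$ edges join level $j$ to level $j+1$.

Label each vertex of level $0$ by its cluster. Each vertex of level $1,\ldots,j$ chooses a neighbor one level lower as its parent, and inherits the label of that parent. All other vertices of $G'$ receive the label $*$. Call an edge of $G'$ \emph{mixed} if its endpoints have different labels.

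A mixed edge with an endpoint labeled $*$ joins level $j$ to level $j+1$. For any other mixed edge, follow the parents of its two endpoints down to level $0$. The two chains have different labels, so together with the edge they form a self-avoiding path of length at most $2j+1$ between two distinct large clusters. Its interior vertices lie in small clusters, and so have degree at most $k_i$. Thus the path is counted by $Y_i$. It contains exactly one mixed edge, so different edges give different paths. The number $B$ of mixed edges therefore satisfies
\[
B\le m/\ell_i+Y_i\le2\ve m/k_i.
\]

Now give a new label of its own to each medium cluster, and to each small cluster on which the label is not constant. There are at most $B$ small clusters of this kind, since each contains a mixed edge. Let the cells be the classes of equal labels. They have the first property, and the number of edges between them is at most $B+k_iB+T_i\le6\ve m$. This proves the claim. If $\omega$ is not good, let the cells be the clusters.

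\emph{Step 3: a coupling.} Order the vertices, and let $(\xi_v)_{v\in V}$ be independent uniform signs, independent of $\omega$. Define $\sigma^*=\sigma^*(\omega,\xi)$ to be $+1$ on every large cluster, and $\xi_{\min C}$ on every other cluster $C$. Obtain $\sigma$ from $\sigma^*$ by multiplying the spins in each cell by a further independent uniform sign.

Condition on $\omega$. The large clusters lie in different cells, so their signs in $\sigma$ are independent and uniform. Given also the signs of the cells, the signs of the remaining clusters are independent and uniform. Hence $\sigma$ has the law \eqref{ising}. Moreover, $\sigma$ and $\sigma^*$ have the same bond variables inside each cell, so for good $\omega$,
\begin{equation}\label{close}
|F(\sigma)-F(\sigma^*)|\le d(\sigma,\sigma^*)\le6\ve m.
\end{equation}

\emph{Step 4: concentration.} Changing one $\xi_v$ or one $\omega_e$ alters $\sigma^*$ on a set of volume at most $2k_{i+1}$, and so changes $F(\sigma^*)$ by at most $2k_{i+1}$. Apply the bounded differences inequality to the $n\le2m$ independent variables $\xi_v$ given $\omega$, and apply \eqref{fact} to $\ee(F(\sigma^*)\mid\omega)$. Together with \eqref{close}, this shows that the event
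\[
\{|F(\sigma)-\ee F(\sigma^*)|\ge8\ve m\}
\]
is negligible. The oscillation of $F$ is at most $m$, so $|\ee F(\sigma)-\ee F(\sigma^*)|\le9\ve m$ once $m\ge m_0(b,\ve)$. Therefore
\[
\pp\{|F(\sigma)-\ee F(\sigma)|\ge17\ve m\}\le Ce^{-cm},
\]
where $C\ge2$ is enlarged to cover $m<m_0$. Finally, $\min\{1,Ce^{-cm}\}\le2e^{-c'm}$ with $c'=c\log2/\log C$. Replacing $\ve$ by $\ve/17$ gives \eqref{mainineq}.

For the second assertion, the case $\beta\ge1/(4r)$ is covered by the first. If $\beta<1/(4r)$, then $p_e\le1/(2r)$, and domination by independent percolation gives $\sum_v\ee(\sigma_u\sigma_v)\le\sum_{\ell\ge0}2^{-\ell}=2$ for each $u$. Apply \eqref{gauss} with $a_v=\deg(v)/2$. The double sum there is at most $rm$, so \eqref{mainineq} holds with $c=\ve^2/(4r)$. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Proposition \ref{lower}.} By the Peierls argument, there is a $\beta$ such that $\ee(\sigma_u\sigma_v)\ge1/2$ for any two vertices of any finite square grid. Put $p=1-e^{-2\beta}$. Take two copies of the square grid with $N$ vertices, and join each vertex $x_i$ of the first to its copy $y_i$ in the second by a new path of length $\ell=\lceil2\log N/\log(1/p)\rceil$. Then $m$ is of order $N\log N$.

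The paths are disjoint, so $F=\frac12\sum_i\sigma_{x_i}\sigma_{y_i}$ is cut-Lipschitz. If $x_i$ and $y_i$ lie in one cluster, then one of the $N$ paths is entirely open. Hence $0\le\ee(F)\le\frac12N^2p^\ell\le\frac12$. On the other hand, Griffiths' inequalities give
\[
\ee(F^2)\ge\frac14\sum_{i,j}\ee(\sigma_{x_i}\sigma_{x_j})\,\ee(\sigma_{y_i}\sigma_{y_j})\ge\frac{N^2}{16}.
\]
The proposition follows. \hfill$\Box$

\vskip.2in
\noindent{\bf Proof of Corollary \ref{expander}.} If $\sigma$ and $\sigma'$ differ exactly on $A$, then
\[
|F(\sigma)-F(\sigma')|\le\min\{|A|,n-|A|\}\le d(\sigma,\sigma')/\alpha.
\]
So $\alpha F$ is cut-Lipschitz. Since $n/2\le m\le rn/2$, the second assertion of Theorem \ref{main} applies. \hfill$\Box$

\vskip.2in
It remains to establish the abstract theorem.

\vskip.1in
\noindent{\bf Proof of Theorem \ref{abstract}.} For part $(i)$, let $A=(N+F)/2$ and $B=(N-F)/2$. Both are nondecreasing functions of $X$, and $N=A+B$, $F=A-B$. Thus $\var(N)-\var(F)=4\cov(A,B)\ge0$. For any real $\lambda$, the functions $e^{\lambda A}$ and $e^{\lambda B}$ are monotone in the same direction, while $e^{\lambda A}$ and $e^{-\lambda B}$ are monotone in opposite directions. Hence
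\[
\ee(e^{\lambda F})\le\ee(e^{\lambda A})\,\ee(e^{-\lambda B}),\qquad\ee(e^{\lambda A})\,\ee(e^{\lambda B})\le\ee(e^{\lambda N}).
\]
Using these for $\lambda$ and $-\lambda$, we get $L_F\le L_A+L_B\le L_N$. By Jensen's inequality, $\log\ee(e^{\pm\lambda(F-\ee F)})\le L_F(\lambda)$, and \eqref{tail} follows from Markov's inequality.

For part $(ii)$, we may assume $W>0$. Let $\Phi=W^{-1}\log Z$ and $\mu=\partial_h\Phi$. For $|s|\le1$ and $h\ge0$, the function $\mu(s,h)$ is nondecreasing in $h$, vanishes at $h=0$, and is at most $1$. By (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{diff}
\partial_s^2\Phi\le\partial_h\mu,\qquad|\partial_s\mu|\le\partial_h\mu.
\end{equation}
The second inequality says that $\mu$ is nondecreasing in the directions $(\pm1,1)$. Therefore
\begin{equation}\label{sandwich}
\mu(0,h-a)\le\mu(s,h)\le\mu(0,h+a)\quad\text{if }|s|\le a\le1\text{ and }h\ge a.
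\end{equation}

We first find a scale on which $\mu$ is almost constant. Let $K=\lfloor\log_4(1/\lambda)\rfloor$, so that $K\ge2$, and let $\eta=1/K$. The increments $\mu(0,4a)-\mu(0,a)$ for $a=4^{-1},\ldots,4^{-K}$ have sum at most $1$. So one of them is at most $\eta$. Fix the corresponding $a$, and note that $a\ge\lambda$. By \eqref{sandwich},
\begin{equation}\label{flat}
\text{the oscillation of $\mu$ on $[-a,a]\times[2a,3a]$ is at most $\eta$.}
\end{equation}
Define
\begin{align*}
D(h)&=\Phi(a,h)+\Phi(-a,h)-2\Phi(0,h),\\
g(h)&=D'(h)=\mu(a,h)+\mu(-a,h)-2\mu(0,h).
\end{align*}
By \eqref{diff}, $D(h)\le\int_{-a}^a(a-|s|)\,\partial_h\mu(s,h)\,ds$. Integrating over $h$ and using \eqref{flat}, we get $\int_{2a}^{3a}D(h)\,dh\le a^2\eta$. So $D(h)\le a\eta$ for some $h\in[2a,3a]$, and
\begin{equation}\label{D0}
D(0)\le a\eta+\int_0^{3a}|g(h)|\,dh.
\end{equation}

By \eqref{flat}, $|g|\le2\eta$ on $[2a,3a]$. We use (a) to carry this smallness down to $h=0$. As a function of $h^2$, $Z(s,h)$ is entire of order at most $1/2$. Hadamard's theorem gives $Z(s,h)=Z(s,0)\prod_j(1+h^2/t_j^2)$ with real $t_j=t_j(s)$. Hence
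\[
\mu(s,h)=\frac1W\sum_j\frac{2h}{h^2+t_j^2},
\]
which is analytic for $\operatorname{Re}h>0$. If $|\arg h|\le\pi/4$, then $\operatorname{Re}(h^2)\ge0$, and so $|h^2+t_j^2|\ge(|h|^2+t_j^2)/\sqrt2$. For such $h$,
\[
|\mu(s,h)|\le\sqrt2\,\mu(s,|h|)\le\sqrt2.
\]
Thus $\psi(z)=g(a\sqrt z)/6$ is analytic and bounded by $1$ in modulus on the half-plane $\operatorname{Re}z>0$, and $|\psi|\le\eta$ on $[4,9]$.

Let $u$ be the bounded harmonic function on this half-plane slit along $[4,9]$, with boundary values $1$ on the slit and $0$ on the imaginary axis. The two-constants theorem, which is the maximum principle for $\log|\psi|-u\log\eta$ (see \cite{ransford}), gives $|\psi(z)|\le\eta^{u(z)}$. The function $u$ is continuous and positive on $(0,9]$, and it has a positive normal derivative at $0$ by Hopf's lemma. So $u(x)\ge c_0x$ on $(0,9]$ for a numerical constant $c_0>0$. It follows that
\[
\int_0^{3a}|g(h)|\,dh\le6a\int_0^3\eta^{c_0y^2}\,dy\le\frac{C_2a}{\sqrt{\log K}}
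\]
with a numerical constant $C_2$.

Finally, $L_H$ is convex with $L_H(0)=0$, and $L_H(a)=WD(0)$. Since $\lambda\le a$, \eqref{D0} gives
\[
\frac{L_H(\lambda)}{\lambda}\le\frac{L_H(a)}{a}\le W\biggl(\frac1K+\frac{C_2}{\sqrt{\log K}}\biggr).
\]
As $\log\log(1/\lambda)\le3\log K$, this proves part $(ii)$. \hfill$\Box$

\end{document}
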